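\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dt}{\delta_n^{\mathrm{test}}}
\newcommand{\df}{\delta_n^{\mathrm{find}}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Lem}[thm]{Lemma}

\title{Testing for hidden invariance and equivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much data is needed to decide whether a regression function has a symmetry when the group action is known only up to a non-linear $C^\gamma$ change of coordinates, $\gamma>1$. For $\alpha$-H\"older functions in $d$ dimensions, $\alpha\le1$, and every non-trivial compact linear group with a $k$-dimensional space of orbits, the minimax separation rate is
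\[
n^{-2\alpha/(4\alpha+D)+o(1)},\qquad D=\max\{d,\ k+d/\gamma,\ 2d/\gamma\}.
\]
The same rate, without the $o(1)$, is optimal up to constants for finding the symmetry and certifying it. A hidden symmetry can therefore always be found polynomially faster than an unrestricted regression function can be estimated. Not knowing the action always costs a power of $n$ for a finite group, but costs nothing for a continuous group once $\gamma$ is large enough.
\end{abstract}

\section{Introduction}

Symmetric objects are often recorded in coordinates that disguise their symmetry. A seasonal signal may be timed by a drifting clock. A mirror symmetric shape may be seen through a distorting lens. A protein may be rotationally symmetric about an unknown axis, and bent as well. In each case an equivariant model would be appropriate if we knew the right coordinates.

Christie and Aston \cite{ca22} point out that a wrongly imposed symmetry leaves an irreducible error, and propose testing for the symmetry before a model is fitted. They give a consistency result for a specified action, and ask for a test that can give confidence in the presence of a symmetry. Their motivating example is a protein whose axis is unknown, so that the action cannot be specified. Neural networks are now used to search for symmetries hidden by general non-linear coordinates \cite{liu,yang}. Such a search will always return a best candidate, and we need to know whether to believe it.

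In this paper we determine how much data this takes. We give a test that either rejects all candidate actions, or returns one together with a bound on the error caused by imposing it. It does not need the design density or the noise variance. We then prove matching lower bounds.

\section{Background and our contributions}

Let $\cX$ be the closed unit ball of $\RR^d$, with uniform probability measure $\lambda$ and $L^2$ norm $\|\cdot\|_2$. We observe i.i.d.\ data $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ with $Y_i=f(X_i)+\epsilon_i\in\RR^p$. For fixed $\alpha\in(0,1]$ and $L$ we assume that:
(1) $|f|\le L$ and $|f(x)-f(x')|\le L|x-x'|^\alpha$;
(2) $X_i$ has a $\lambda$-density with values in $[1/L,L]$; and
(3) $\epsilon_i$ is independent of $X_i$, has mean zero, and satisfies $\EE\exp(|\epsilon_i|^2/L^2)\le2$.
We take $L$ large enough to allow $N(0,2I_p)$ noise.

Let $G\ne\{I\}$ be a closed subgroup of $O(d)$, and let $\star$ be a continuous orthogonal representation of $G$ on $\RR^p$. A function $F$ is \textbf{equivariant} if $F(gz)=g\star F(z)$ for all $g,z$. We assume that some continuous equivariant function is non-zero, which is automatic in the case of invariance. Write $S_GF(z)=\int_G g^{-1}\star F(gz)\,dg$ for the projection onto equivariant functions, and
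\[
k=d-\max_z\dim(Gz).
\]
Thus $1\le k\le d$, and $k=d$ exactly when $G$ is finite.

Fix $B\ge2$, and let $\Psi$ be a family of bijections $\psi$ of $\cX$ for which $\psi$ and $\psi^{-1}$ are $B$-Lipschitz. Each gives a candidate action $g\cdot x=\psi^{-1}(g\psi(x))$. Set
\[
\Delta_\psi(f)=\inf_{F\text{ equivariant}}\|f-F\circ\psi\|_2,\qquad \Delta(f)=\inf_{\psi\in\Psi}\Delta_\psi(f),
\]
where $F$ need only be measurable. Then $\Delta_\psi(f)$ is the irreducible error of a model that imposes this action. We say that $f$ has a \textbf{hidden symmetry} if
\[
H_0:\quad \Delta_\psi(f)=0\ \text{ for some }\psi\in\Psi .
\]
Our main family is $\Psi_\gamma$, for $\gamma>1$, in which $\psi$ and $\psi^{-1}$ also have $C^\gamma$ norm at most $B$. This norm is the largest, over components, of the sup norms of the partial derivatives of order at most $\lceil\gamma\rceil-1$ and the $(\gamma-\lceil\gamma\rceil+1)$-H\"older constants of those of top order.

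Fix an error probability $\beta\in(0,1/10]$. We consider two tasks, uniformly over the model and allowing randomisation.
\begin{itemize}
\item \textbf{Testing.} Let $\dt$ be the infimum of those $\delta$ for which some test of $H_0$ against $\Delta(f)>\delta$ has both error probabilities at most $\beta$.
\item \textbf{Certified discovery.} Here a procedure either rejects or returns some $\hat\psi\in\Psi$. Under $H_0$ it must reject with probability at most $\beta$. For every $f$, symmetric or not, it must return a $\hat\psi$ with $\Delta_{\hat\psi}(f)>\delta$ with probability at most $\beta$. Let $\df$ be the infimum of those $\delta$ for which this is possible.
\end{itemize}
Clearly $\dt\le\df$. Throughout, $c$ and $C$ are positive constants that may depend on $d,p,G,\star,\alpha,\beta,\gamma,L,B$, and $n$ is large.

\begin{thm}\label{thm:main}
Let $\Psi=\Psi_\gamma$, $D=\max\{d,\,k+d/\gamma,\,2d/\gamma\}$ and $\rho_n=n^{-2\alpha/(4\alpha+D)}$. Then
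\[
c\rho_n\le\df\le C\rho_n,\qquad\text{and}\qquad c_\eta n^{-\eta}\rho_n\le\dt\le C\rho_n\quad\text{for every }\eta>0.
\]
If $D=d$ then we may take $\eta=0$.
\end{thm}

This has three consequences.
\begin{itemize}
\item Since $D<2d$, the rate is always polynomially faster than the rate $n^{-\alpha/(2\alpha+d)}$ for estimating $f$ in this model.
\item For finite $G$ we have $D=d+d/\gamma$, whereas a known action has $D=d$. So the search has a polynomial cost at every $\gamma$.
\item For infinite $G$ the search is free, up to constants, if and only if $\gamma\ge\max\{2,d/(d-k)\}$.
\end{itemize}
For example, take $d=3$, $\alpha=1$ and $\gamma=3$. A hidden five-fold rotation can be certified at rate $n^{-1/4}$ and a hidden circle of rotations at rate $n^{-2/7}$, while the estimation rate is $n^{-1/5}$.

Earlier theory for unknown symmetries treats finite or finite dimensional families of candidates. Christie and Aston estimate the maximal invariant subgroup of a known ambient action \cite{ca23}, and obtain adaptive regression rates over subgroups of a Lie group \cite{ca24}. Soleymani et al.\ \cite{sol} recover subgroups of a known finite group in polynomial time. Invariance under parametrised actions is tested in \cite{chol}, and conditional symmetry under a given action in \cite{chiu}. The closest minimax result is that of Collier \cite{col}, who tests whether two curves agree up to a shift and finds the rate up to a logarithm. To our knowledge, no separation rate was known for a non-parametric family of actions. The rate $n^{-2\alpha/(4\alpha+d)}$ is the classical one for signal detection \cite{ing}.

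\section{Pooled Variation Test}

We keep the principle of \cite{ca22}, that responses at inputs on nearby orbits should be close. We pool these comparisons into an estimate of the noise variance, which a false symmetry inflates. Comparing variance estimates is a standard way to check a model \cite{dette}. Here the comparison has to be accurate for exponentially many actions at once, even when most observations have no neighbour.

\subsection{Methodology}

Let $z_0$ have an orbit of maximal dimension, and let $E$ be the $k$-dimensional linear subspace normal to that orbit at $z_0$. Every orbit meets $E$. Indeed, if $z$ maximises $\langle z,z_0\rangle$ over its orbit, then $\langle z,Az_0\rangle=-\langle Az,z_0\rangle=0$ for all $A$ in the Lie algebra of $G$.

Given a bandwidth $h$, take an $h$-net $z_1,\dots,z_M$ of $E\cap\cX$ with $M\le Ch^{-k}$. The \textbf{cell} of $z$ is the least index $J(z)$ with $\min_g|z-gz_{J(z)}|\le h$. Let $\pi_z$ be Haar measure conditioned on the non-empty open set $\{g:|z-gz_{J(z)}|<2h\}$. Then
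\begin{equation}\label{eq:frame}
J(gz)=J(z),\qquad \pi_{gz}=g\pi_z ,
\end{equation}
so $\pi$ is a weighted frame in the sense of \cite{dym}. Cells near singular orbits are small, and we compensate with the weights
\[
w_j=\min\Big\{W,\ \max\Big(1,\frac1{n\lambda_j}\Big)\Big\},\qquad \lambda_j=\lambda\{J=j\},\qquad W=\max\Big(1,\frac{M}{nh^{2\alpha}}\Big).
\]

For a candidate $\psi$, draw $g_i\sim\pi_{\psi(X_i)}$ independently and place the aligned response $g_i^{-1}\star Y_i$ in cell $J(\psi(X_i))$. Let $n_j$ be the number of responses in cell $j$, and $R_j$ their sum of squares about their mean. Define
\[
\hat v_\psi=\frac{\sum_jw_jR_j}{\sum_jw_j(n_j-1)_+},
\]
with $0/0=0$. Let $\hat v_0$ be the same statistic built from the trivial group and $\psi=\mathrm{id}$. Algorithm \ref{algo} compares the two over a finite $h$-net $\Psi_h\subseteq\Psi$ in the sup norm. The constant $C_1$ is given by Proposition \ref{prop:upper}.

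\begin{algorithm}[h]
\caption{Pooled Variation Test}\label{algo}
\begin{algorithmic}[1]
\Procedure{PooledVarTest}{$\mathcal D$, $h$, $\Psi_h$}
\For{$\psi\in\Psi_h$}
\State $A_\psi\leftarrow\hat v_\psi-\hat v_0$
\EndFor
\State $\hat\psi\leftarrow\arg\min_\psi A_\psi$
\State \Return $\hat\psi$ if $A_{\hat\psi}\le C_1h^{2\alpha}$, and ``reject'' otherwise
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy of this test}

\begin{prop}\label{prop:upper}
There are constants $h_0,C_0,C_1$ such that the following holds for every family $\Psi$. Let $H=\log(e|\Psi_h|)$, and suppose that $h\le h_0$ and
\begin{equation}\label{eq:budget}
nh^{2\alpha}\ge C_0\big(h^{-d/2}+\sqrt{h^{-k}H}+H\big).
\end{equation}
Then, with probability at least $1-\beta$,
\begin{equation}\label{eq:sandwich}
c\,\Delta_{\hat\psi}(f)^2-C_1h^{2\alpha}\le A_{\hat\psi}\le C_1\big(\Delta(f)^2+h^{2\alpha}\big).
\end{equation}
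In particular $\df\le Ch^\alpha$.
\end{prop}

The proof is in Appendix \ref{app:upper}. The first term of \eqref{eq:budget} is the cost of telling asymmetry from noise. The second is the geometric mean of the complexity of a symmetric function and the complexity of the family of actions. The third is the cost of learning the action when $F$ is known.

\subsection{Choices of $\Psi$ and of $h$}

The family $\Psi_\gamma$ has nets with $H\le Ch^{-d/\gamma}$ \cite{kt}. So \eqref{eq:budget} holds with $h=Cn^{-2/(4\alpha+D)}$, which gives the upper bounds of Theorem \ref{thm:main}. An unknown axis corresponds to $\Psi=SO(d)$, for which $H\le C\log(1/h)$. Table \ref{tab} collects the resulting rates.

\begin{table}[h]
\centering
\caption{Rates for certified discovery. All are optimal up to constants, except that we do not prove the factor $\sqrt{\log n}$ to be necessary.}\label{tab}
\begin{tabular}{lll}
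\toprule
Action & $G$ finite & $G$ infinite\\
\midrule
Known & $n^{-2\alpha/(4\alpha+d)}$ & $n^{-2\alpha/(4\alpha+d)}$\\
Unknown axis & $(n/\sqrt{\log n})^{-2\alpha/(4\alpha+d)}$ & $n^{-2\alpha/(4\alpha+d)}$\\
Unknown $C^\gamma$ coordinates & $n^{-2\alpha/(4\alpha+d+d/\gamma)}$ & $n^{-2\alpha/(4\alpha+D)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Optimality of the Pooled Variation Test}

The next two propositions complete the proof of Theorem \ref{thm:main}. Both hold already for uniform design and Gaussian noise, and they are proved in Appendix \ref{app:lower}.

\begin{prop}\label{prop:base}
For every non-empty $\Psi\subseteq\Psi_\gamma$ we have $\dt\ge cn^{-2\alpha/(4\alpha+d)}$.
\end{prop}

\begin{prop}\label{prop:search}
Let $\Psi=\Psi_\gamma$ and $D'=\max\{k+d/\gamma,\,2d/\gamma\}$. Even if the noise law is known,
\[
\df\ge cn^{-2\alpha/(4\alpha+D')},\qquad\text{and}\qquad\dt\ge c_\eta n^{-2\alpha/(4\alpha+D')-\eta}\quad\text{for every }\eta>0.
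\]
\end{prop}

For Proposition \ref{prop:search} we take a rough random equivariant function and displace it independently on many small blocks. The data say little about any one displacement. The difficulty is that the action is not identified, so a procedure might succeed with a $\psi$ quite unlike the one we used. We rule this out by placing the blocks in a set that every candidate action moves almost entirely off itself (Lemma \ref{lem:escape}). Any $\psi$ that fits must then reproduce most of the displacements. For the testing bound we make some of them too large for any member of $\Psi_\gamma$ to reproduce, and conceal this by matching moments as in \cite{lns}.

\section{Conclusion}

\textbf{Testing in the other direction.} When Algorithm \ref{algo} returns a candidate, it rejects the hypothesis $\Delta(f)>Ch^\alpha$ at level $\beta$. It does so with probability at least $1-\beta$ under $H_0$. For $\Psi=\{\mathrm{id}\}$ we have $\Delta(f)=\|f-S_Gf\|_2$, which is the reversed test requested in \cite{ca22}.

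\textbf{Validation before fitting.} A correct symmetry improves the estimation rate to $n^{-\alpha/(2\alpha+k)}$ under the conditions of \cite{ca24,tj}. By Theorem \ref{thm:main}, a hidden symmetry can be found and certified to that accuracy if and only if $k\ge\max\{d/2,d/\gamma\}$. This includes every finite group.

\textbf{Computational complexity.} The test evaluates one pooled variance per candidate. There are polynomially many candidates for an unknown axis, but exponentially many in $h^{-d/\gamma}$ for $\Psi_\gamma$. We do not know whether the rate of Theorem \ref{thm:main} is attainable in polynomial time.

\textbf{Limitations.} As in \cite{ca22}, the noise is i.i.d.\ and $\alpha\le1$. The test uses the values of $\alpha,\gamma,L,B$, and its constants are not tuned for practice. The hard alternatives for testing are far from every symmetry in $\Psi_\gamma$, however large the fixed constant $B$ is, but they are symmetric in coordinates of larger norm.

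\textbf{Future work.} It remains to identify the factor $n^{o(1)}$ in the testing rate when $D>d$, and to treat $\alpha>1$ and non-compact groups.

\section*{Broader Impact}

Automated searches can report symmetries that are only fitted noise. These results quantify the data needed to exclude that. A certificate bounds the error of imposing the returned action. It does not show that the symmetry is exact or unique.

\appendix

\section{Appendix: Proof of Accuracy for the Pooled Variation Test}\label{app:upper}

We use two published inequalities.

\emph{Self-bounding functions} \cite{mr}. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be a function of all but the $i$th. If $0\le Z-Z_i\le b$ and $\sum_i(Z-Z_i)\le2Z$, then $\PP(|Z-\EE Z|\ge x)\le2\exp\{-x^2/(4b(\EE Z+x))\}$. Hence, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:sb}
|Z-\EE Z|\le\tfrac12\EE Z+12bt .
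\end{equation}

\emph{Hanson--Wright} \cite{rv}. If $\varepsilon$ has independent centred coordinates of bounded sub-Gaussian norm, then $|\varepsilon^TA\varepsilon-\EE\varepsilon^TA\varepsilon|\le C(\|A\|_F\sqrt t+\|A\|_{op}t)$ with probability at least $1-2e^{-t}$.

Fix $\psi$, and write $\tilde f_i=g_i^{-1}\star f(X_i)$, $\tilde\epsilon_i=g_i^{-1}\star\epsilon_i$ and $J_i=J(\psi(X_i))$. Let $m_j=\EE(\tilde f_1\mid J_1=j)$ and $V_j=\EE(|\tilde f_1-m_j|^2\mid J_1=j)$, taking both to be zero on null cells. Set $V=\sum_j\PP(J_1=j)V_j$. Bi-Lipschitz maps distort $\lambda$ by a bounded factor, so $\PP(J_1=j)\asymp\lambda_j$. The next two lemmas also apply to the trivial group, for which $k=d$ and $\Delta_\psi(f)=0$.

\begin{Lem}\label{lem:pop}
We have $c\Delta_\psi(f)^2\le V\le C(\Delta_\psi(f)^2+h^{2\alpha})$. If $\|\psi-\psi'\|_\infty\le h$, then $\Delta_{\psi'}(f)\le C(\Delta_\psi(f)+h^\alpha)$.
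\end{Lem}

\begin{proof}
By \eqref{eq:frame}, the function $F(z)=\int g\star m_{J(z)}\,\pi_z(dg)$ is equivariant. Jensen's inequality gives
\[
V=\EE|f(X_1)-g_1\star m_{J_1}|^2\ge\EE|f(X_1)-F(\psi(X_1))|^2\ge\Delta_\psi(f)^2/L.
\]
Next let $F=S_G(f\circ\psi^{-1})$. This is equivariant and $\alpha$-H\"older with constant $LB^\alpha$. Since $S_G$ is an orthogonal projection, $\|f-F\circ\psi\|_2\le C\Delta_\psi(f)$. Comparing $F\circ\psi$ with $F\circ\psi'$ proves the last claim. Finally, replacing $m_j$ by $F(z_j)$ gives $V\le\EE|f(X_1)-F(g_1z_{J_1})|^2$, and $|g_1z_{J_1}-\psi(X_1)|<2h$. This proves the upper bound on $V$.
\end{proof}

\begin{Lem}\label{lem:one}
Let $\bar\sigma^2=n^{-1}\sum_i|\epsilon_i|^2$. If $h\le h_0$, $t\ge1$ and $nh^{2\alpha}\ge\sqrt{h^{-k}t}+t$, then with probability at least $1-Ce^{-t}$,
\[
c\Delta_\psi(f)^2-Ch^{2\alpha}\le\hat v_\psi-\bar\sigma^2\le C(\Delta_\psi(f)^2+h^{2\alpha}).
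\]
\end{Lem}

\begin{proof}
The hypothesis and the definition of $W$ give
\begin{equation}\label{eq:Wt}
\sqrt{Mt}+Wt\le Cnh^{2\alpha}.
\end{equation}
Let $R_j^f$ be the sum of squares of the $\tilde f_i$ in cell $j$ about their mean $\bar f_j$, and put
\[
\nu=\sum_jw_j(n_j-1)_+,\qquad S=\sum_jw_jR^f_j,\qquad \nu'=\sum_j(w_j-1)^2(n_j-1)_+ .
\]

We first find their means. For binomial counts, $\EE(n_j-1)_+\asymp\min(n\lambda_j,n^2\lambda_j^2)$, and $\EE R_j^f=V_j\EE(n_j-1)_+$. Thus $w_j\EE(n_j-1)_+\le Cn\lambda_j$, with a matching lower bound unless $1/(n\lambda_j)>W$. These exceptional cells have $\lambda_j\le h^{2\alpha}/M$, and so have total measure at most $h^{2\alpha}$. Also $V_j\le L^2$, and $w_j>1$ implies $w_j\le1/(n\lambda_j)$. It follows that
\[
\EE\nu\asymp n,\qquad cnV-Cnh^{2\alpha}\le\EE S\le CnV,\qquad \EE\nu'\le CM .
\]

Deleting observation $i$ from a cell with $n_j\ge2$ lowers $(n_j-1)_+$ by one, and lowers $R^f_j$ by $\frac{n_j}{n_j-1}|\tilde f_i-\bar f_j|^2\le8L^2$. Over the cell these decrements sum to at most $2(n_j-1)_+$ and $2R_j^f$ respectively. Deleting a singleton changes neither quantity. So \eqref{eq:sb} applies to $\nu,S,\nu'$, as functions of the pairs $(X_i,g_i)$, with $b=W,\,8L^2W,\,W^2$. By \eqref{eq:Wt}, for small $h_0$ and with probability at least $1-6e^{-t}$,
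\begin{equation}\label{eq:design}
\nu\asymp n,\qquad cnV-Cnh^{2\alpha}\le S\le Cn(V+h^{2\alpha}),\qquad\nu'\le C(M+W^2t).
\end{equation}

Now condition on pairs $(X_i,g_i)$ satisfying \eqref{eq:design}. Let $Q$ be the $n\times n$ matrix with a diagonal block $w_j(I-\mathbf 1\mathbf 1^T/n_j)$ for each occupied cell, and let $\bar Q=Q-(\nu/n)I$. As $|\tilde\epsilon_i|=|\epsilon_i|$,
\[
\nu(\hat v_\psi-\bar\sigma^2)=S+2\sum_{i,i'}Q_{ii'}\langle\tilde f_i,\tilde\epsilon_{i'}\rangle+\sum_{i,i'}\bar Q_{ii'}\langle\tilde\epsilon_i,\tilde\epsilon_{i'}\rangle .
\]
Since $Q^2\preceq WQ$, the middle term is sub-Gaussian with variance proxy $CWS$. With probability at least $1-2e^{-t}$ its size is at most $C\sqrt{WSt}\le S/2+CWt$.

We have $\operatorname{tr}\bar Q=0$, so the last term has mean zero. Also $\|\bar Q\|_{op}\le W$ and $\|\bar Q\|_F^2\le\|Q-I\|_F^2\le M+\nu'$. Apply Hanson--Wright to each of the $p$ coordinates and sum. With probability at least $1-2pe^{-t}$, the last term has size at most $C(\sqrt{Mt}+Wt)$. The result follows from \eqref{eq:Wt}, \eqref{eq:design} and Lemma \ref{lem:pop}.
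\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Apply Lemma \ref{lem:one} with $t=C'H$ to every $\psi\in\Psi_h$, and with $t=C'$ to the trivial group. Choose $C'$ so that the failure probabilities sum to at most $\beta$, and then $C_0$ so that \eqref{eq:budget} implies the hypotheses. The trivial group gives $|\hat v_0-\bar\sigma^2|\le Ch^{2\alpha}$. Hence the bounds of Lemma \ref{lem:one} hold for every $A_\psi$. By Lemma \ref{lem:pop}, $\min_{\psi\in\Psi_h}\Delta_\psi(f)\le C(\Delta(f)+h^\alpha)$, and \eqref{eq:sandwich} follows. On this event the algorithm does not reject under $H_0$, and any candidate it returns has $\Delta_{\hat\psi}(f)\le Ch^\alpha$.
\end{proof}

\section{Appendix: Proofs of the Lower Bounds}\label{app:lower}

The design is now uniform, and the noise is $N(0,I_p)$ unless stated otherwise. Fix $g_0\in G\setminus\{I\}$, and for $\psi\in\Psi_\gamma$ let $T_\psi=\psi^{-1}\circ g_0\circ\psi$. These maps are $B^2$-bi-Lipschitz and uniformly bounded in $C^\gamma$. For equivariant $F$ we have $F\circ\psi\circ T_\psi=g_0\star(F\circ\psi)$, so
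\begin{equation}\label{eq:defect}
\|f\circ T_\psi-g_0\star f\|_2\le C\Delta_\psi(f).
\end{equation}

\subsection{Random regression functions}

We use random bumps that have constant variance and coefficients matching Gaussian moments. These devices come from lower bounds for variance estimation \cite{wang,shen}; see also \cite{al}.

Let $\chi(z)=\exp\{-1/(4-z^2)\}$ on $(-2,2)$ and zero elsewhere, and let $\varphi_0=\chi/(\sum_{l\in\mathbb Z}\chi(\cdot-l)^2)^{1/2}$. On $\RR^m$ put $\varphi(z)=\prod_i\varphi_0(z_i)$ and $\kappa(z,z')=\sum_{l\in\mathbb Z^m}\varphi(z-l)\varphi(z'-l)$. Then
\begin{equation}\label{eq:kappa}
\kappa(z,z)=1,\qquad 0\le\kappa(z,z')\le1-c\min(1,|z-z'|^2),
\end{equation}
and $\kappa(z,z')=0$ when $|z-z'|_\infty\ge4$. As $\kappa$ is a product, it suffices to check the upper bound for $m=1$. Since $(\log\chi)''<0$, the ratio $\varphi_0(z-l-1)/\varphi_0(z-l)$ has positive derivative on $(l-1,l+2)$. So $z\mapsto(\varphi_0(z-l))_l$ is an injective immersion into the unit sphere, and the bound follows by periodicity and compactness.

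Let $y:\cX\to\RR^p$ and $u:\cX\to\RR^m$ be fixed smooth maps, with $|y|\le1$ and with $u$ a submersion on the support of $y$. Let the \textbf{displacement} $\omega:\cX\to[0,h]$ be $1$-Lipschitz, and write $u_\omega=u+\omega e_1$. Define
\begin{equation}\label{eq:field}
f(x)=a\,y(x)\sum_{l\in\mathbb Z^m}\xi_l\,\varphi\big(u_\omega(x)/h-l\big),\qquad a=a_0h^\alpha .
\end{equation}
The $\xi_l$ are i.i.d.\ and bounded, and share their first $q\ge2$ moments with $N(0,1)$. Gauss--Hermite quadrature provides such a law. We fix the constant $q$ first, and then a small constant $a_0\le1$. Constants written $C$ do not depend on $a_0$. Since $|f|\le Ca$ and $f$ is $Ca/h$-Lipschitz, $f$ lies in the model when $a_0$ is small. Let $P_\omega$ be the law of $\mathcal D$, averaged over $\xi$.

\begin{Lem}\label{lem:sep}
Let $\eta_0=(1-1/\gamma)/4$. With probability tending to one as $h\to0$, at a rate not depending on $\omega$, every $\psi\in\Psi_\gamma$ satisfies
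\[
\Delta_\psi(f)^2\ge ca^2\int_{\{|y|=1\}}\min\Big(1,\frac{|u_\omega\circ T_\psi-u_\omega|^2}{h^2}\Big)d\lambda-Ca^2h^{\eta_0}.
\]
\end{Lem}

\begin{proof}
Let $Z_\psi(x)=|f(T_\psi x)-g_0\star f(x)|^2$. Suppose that $|y(x)|=1$, and write $y'=y(T_\psi x)$ and $\kappa=\kappa(u_\omega(x)/h,u_\omega(T_\psi x)/h)$. Then
\[
\EE Z_\psi(x)\ge a^2(1+|y'|^2-2\kappa|y'|)\ge a^2(1-\kappa^2)\ge a^2(1-\kappa).
\]
By \eqref{eq:defect} and \eqref{eq:kappa}, it remains to show that $\sup_\psi|\int(Z_\psi-\EE Z_\psi)\,d\lambda|\le Ca^2\theta$ with high probability, where $\theta=h^{\eta_0}$.

Cut $\cX$ into pieces by a grid of side $\ell=(\theta h)^{1/\gamma}$, and note that $\ell/h\ge h^{-3\eta_0}$. On one piece, $T_\psi$ is within $C\theta h$ of a Taylor polynomial with bounded coefficients. Rounding these coefficients, we can choose at most $h^{-C}$ of the maps $T_\psi$ so that every other is within $C\theta h$ of one of them on that piece. Such a replacement changes $Z_\psi$ by at most $Ca^2\theta$, whatever the value of $\xi$.

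For a chosen map, the integral of $Z_\psi$ over the piece involves at most $C(\ell/h)^m$ coefficients. Each affects it by at most $Ca^2\ell^{d-m}h^m$, because $u$ is a submersion on the support of $y$, $\omega\le h$, and $T_\psi$ is bi-Lipschitz. By the bounded differences inequality, a deviation larger than $a^2\theta\ell^d$ has probability at most
\[
2\exp\{-c\theta^2(\ell/h)^m\}\le2\exp(-ch^{-\eta_0}).
\]
A union bound over the polynomially many pieces and maps completes the proof.
\end{proof}

We need two facts about Gaussian densities. Let $\varrho$ be the density of any random vector plus an independent standard Gaussian vector. For every tensor $A$ of order $r$,
\begin{equation}\label{eq:hermite}
\|\langle A,\nabla^r\varrho\rangle\|_{L^1}\le\sqrt{r!}\,\|A\|_F .
\end{equation}
For the standard Gaussian this holds because $\langle A,\nabla^r\varrho\rangle/\varrho$ is a Hermite polynomial with second moment at most $r!\|A\|_F^2$. The general case follows by convolution. Secondly, the density of $N(\mu_s,I+\Sigma_s)$ satisfies
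\begin{equation}\label{eq:heat}
\partial_s\varrho=-\langle\partial_s\mu_s,\nabla\varrho\rangle+\tfrac12\langle\partial_s\Sigma_s,\nabla^2\varrho\rangle .
\end{equation}

\begin{Lem}\label{lem:gauss}
Suppose that $na^2h^m\le h^\varepsilon$ for a fixed $\varepsilon>0$. If $q$ is large enough, then replacing the $\xi_l$ by standard Gaussians changes $P_\omega$ by $o(1)$ in total variation, uniformly in $\omega$.
\end{Lem}

\begin{proof}
Replace the coefficients one at a time. Given the design, $\xi_l$ shifts the vector of responses by $\xi_l\vartheta_l$, where $|\vartheta_l|^2\le a^2n_l$ and $n_l$ is binomial with mean at most $Cnh^m$. Expand the density in $\xi_l$. The terms of order at most $q$ have the same mean under both laws. By \eqref{eq:hermite}, the remainder contributes at most $C_q\EE|\vartheta_l|^{q+1}\le C_q(h^\varepsilon+h^{2\alpha})^{(q+1)/2}$. There are at most $Ch^{-m}$ coefficients, so the total tends to zero for large $q$.
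\end{proof}

With Gaussian coefficients, the responses given the design are $N(0,I+\Sigma)$, where $\Sigma\succeq0$ has the $p\times p$ blocks
\begin{equation}\label{eq:cov}
\Sigma_{ii'}=a^2\kappa\big(u_\omega(X_i)/h,u_\omega(X_{i'})/h\big)\,y(X_i)y(X_{i'})^T .
\end{equation}
The diagonal blocks do not depend on $\omega$.

\begin{proof}[Proof of Proposition \ref{prop:base}]
Take $m=d$, $u(x)=x$, $\omega=0$, and $y$ a constant unit vector. Choose $h$ so that $nh^{2\alpha}=h^{-d/2}$. We have $|T_\psi x-x|\ge|(g_0-I)\psi(x)|/B\ge h$ outside a set of measure $Ch$. So Lemma \ref{lem:sep} gives $\Delta(f)\ge ca$ with probability $1-o(1)$.

Since $na^2h^d\le h^{d/2}$, Lemma \ref{lem:gauss} applies. Let $\Sigma^0$ be the block diagonal part of $\Sigma$. Then $\EE\|\Sigma-\Sigma^0\|_F^2\le Ca^4n^2h^d=Ca_0^4$. Interpolate linearly between $\Sigma^0$ and $\Sigma$, and use \eqref{eq:hermite} and \eqref{eq:heat}. This shows that our mixture is within $Ca_0^2+o(1)$ in total variation of the law with $f=0$ and noise $N(0,I_p+a^2yy^T)$. That law satisfies $H_0$. For small $a_0$, the two error probabilities of any test therefore sum to at least $1/2>2\beta$.
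\end{proof}

\subsection{A set that every action moves}

\begin{Lem}\label{lem:escape}
Every open ball in $\cX$ contains a finite union $U$ of disjoint balls of equal radius with the following property. For each $\psi\in\Psi_\gamma$, at least $19/20$ of these balls have an image under $T_\psi$ that is disjoint from $U$.
\end{Lem}

We say that such balls \textbf{escape} under $\psi$.

\begin{proof}
Choose $cK^{-1/d}$-separated points $o_1,\dots,o_K$ in the concentric ball of half the radius. For $1\le i,j\le K$, let $U_{ij}$ be the ball with centre $o_i+j\sigma^ie_1$ and radius $\sigma^{K+1}$. We fix $K$ large, and then $\sigma$ small. The balls with the same $i$ form a cluster, and distinct centres in cluster $i$ are between $\sigma^i$ and $K\sigma^i$ apart.

Suppose that two balls of cluster $i$ fail to escape. Their images meet balls of $U$ with centres $z$ and $z'$, say. As $T_\psi$ is $B^2$-bi-Lipschitz,
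\[
\sigma^i/(2B^2)\le|z-z'|\le2B^2K\sigma^i .
\]
For small $\sigma$, this forces both $z$ and $z'$ to lie in cluster $i$. Hence $|T_\psi o_i-o_i|\le CK\sigma$, and so $|(g_0-I)\psi(o_i)|\le CK\sigma\le K^{-1/d}$. Since $g_0\ne I$, the point $\psi(o_i)$ then lies in a fixed slab of width $CK^{-1/d}$. The points $\psi(o_i)$ are $cK^{-1/d}$-separated, so this happens for at most $CK^{1-1/d}$ clusters. In total, at most $K+CK^{2-1/d}\le K^2/20$ balls fail to escape.
\end{proof}

\subsection{Displacing an equivariant function}

By the principal orbit and slice theorems \cite{bre}, there is a dense open set of points $x_0$ in the interior of $\cX$ with the following property. If $G_0$ is the stabiliser of $x_0$, then an invariant neighbourhood of $x_0$ has a diffeomorphism $(u,v)$ onto $\RR^k\times G/G_0$ that sends $x_0$ to $(0,G_0)$, with $u$ invariant and $v$ equivariant.

Choose $x_0$ at which some continuous equivariant function is non-zero. Normalising its value gives a unit vector $y_0$ fixed by $G_0$. At the point with coordinates $(u,gG_0)$ set $y=\chi_0(u)\,g\star y_0$, where $\chi_0$ is a smooth compactly supported cutoff equal to one near $0$. Extend $y$ by zero, and extend $u$ smoothly to $\cX$ from a neighbourhood of the support of $y$. We use these maps in \eqref{eq:field}, with $m=k$. Take $U$ from Lemma \ref{lem:escape}, inside a small ball about $x_0$ on which $\chi_0(u)=1$.

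Let $\tau\in(0,1]$, and define $h$ and $b$ by
\[
nh^{2\alpha}=h^{-D'/2},\qquad b=(\Lambda\tau h)^{1/\gamma},
\]
where $\Lambda$ is a large constant. Place $N\asymp b^{-d}$ disjoint cubes $I_1,\dots,I_N$ of side $b$ in $U$, with equally many in each ball. We call these blocks, and a block escapes if its ball does. Let $\zeta\ne0$ be a smooth $[0,1]$-valued function compactly supported in the open unit cube, and let $\zeta_j$ be its copy on $I_j$. For a constant $R\ge1$ with $R\tau\le1$, and $s\in[0,R]^N$, put
\[
\omega_s=\tau h\sum_js_j\zeta_j .
\]
This is a displacement for large $n$, because $\tau h/b\to0$. Write $f_s$ for the function \eqref{eq:field}, and $P_s=P_{\omega_s}$.

If $s\in[0,1]^N$ then $f_s$ satisfies $H_0$. To see this, let $\psi_s$ add $\omega_se_1$ to the coordinate $u$ and leave $v$ unchanged, and be the identity off $U$. Then $\psi_s(x)-x$ is $\omega_s(x)$ times a fixed smooth function of $(x,\omega_s(x))$, so $\|\psi_s-\mathrm{id}\|_{C^\gamma}\le C\tau hb^{-\gamma}=C/\Lambda$. For large $\Lambda$, the map $\psi_s$ is the identity plus a contraction. It is therefore a bijection of $\RR^d$, and it preserves $U$ and $\cX$. The map $\psi_s^{-1}-\mathrm{id}=-(\psi_s-\mathrm{id})\circ\psi_s^{-1}$ also has norm at most $C/\Lambda$. Fix $\Lambda$ so that $\psi_s\in\Psi_\gamma$. Then $f_s=f_0\circ\psi_s$, and $f_0$ is equivariant.

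\begin{Lem}\label{lem:info}
There are laws $Q_s$ whose marginals on $\mathcal D$ are uniformly within $o(1)$ of $P_s$ in total variation, and whose densities satisfy
\[
\|\partial_{s_j}^rQ_s\|_{L^1}\le C_ra_0\tau^r\qquad\text{for all }r\ge1,\ j\le N,\ s\in[0,R]^N.
\]
\end{Lem}

\begin{proof}
In each of two cases the responses will be conditionally $N(\mu_s,I+\Sigma_s)$, with
\[
|\partial_{s_j}^r\mu_s|+\|\partial_{s_j}^r\Sigma_s\|_F\le C_r\tau^rZ\qquad\text{and}\qquad\EE Z^r\le C_ra_0\qquad(r\ge1)
\]
for some function $Z$ of the design. This suffices. Iterating \eqref{eq:heat} expresses the $r$th derivative of the conditional density as a combination of terms $\langle A_1\otimes\dots\otimes A_i,\nabla^{i'}\varrho\rangle$. Here $A_1,\dots,A_i$ are derivatives of $\mu_s$ or $\Sigma_s$ whose orders are positive and sum to $r$. By \eqref{eq:hermite} the $L^1$ norm is at most $C_r\tau^r(Z+Z^r)$, and we then take expectations.

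\emph{Case $k\le d/\gamma$.} Let $Q_s$ be the joint law of $(\mathcal D,\xi)$, and condition on $\xi$ and the design. Then $\Sigma_s=0$, and we may take $Z^2=a^2\#\{i:X_i\in I_j\}$. Since $nh^{2\alpha}=h^{-d/\gamma}$, binomial moments give $\EE Z^{2r}\le C_r(a^2nb^d+a^2)^r\le C_ra_0^{2r}$.

\emph{Case $k>d/\gamma$.} Now $na^2h^k\le h^{(k-d/\gamma)/2}$. By Lemma \ref{lem:gauss} we may let $Q_s$ be the law with Gaussian coefficients. Given the design, $\mu_s=0$ and $\Sigma_s$ is \eqref{eq:cov}. Its diagonal blocks are constant in $s$. So we may take $Z^2=a^4\Pi$, where $\Pi$ counts the ordered pairs $i\ne i'$ with
\[
X_i\in I_j,\qquad y(X_{i'})\ne0,\qquad|u(X_i)-u(X_{i'})|_\infty\le6h .
\]
Expand $\Pi^r$ as a sum over sequences of $r$ pairs, and reveal the pairs in order. A pair with two new indices contributes a factor of at most $Cn^2b^dh^k$. A pair with one new index contributes at most $C_rnh^k$, and a pair with none at most $C_r$. Since $n^2h^{4\alpha}=h^{-k-d/\gamma}$,
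\[
\EE Z^{2r}\le C_r\big\{a^4(n^2b^dh^k+nh^k+1)\big\}^r\le C_ra_0^{4r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:search}]
Let $\Gamma_\psi=u_1\circ T_\psi-u_1$, which is bounded in $C^\gamma$ uniformly over $\Psi_\gamma$, and define
\[
\mathcal L_j(t,\psi)=\frac1{\lambda(I_j)}\int_{I_j}\min\big(1,|\tau t\zeta_j-\Gamma_\psi/h|^2\big)\,d\lambda .
\]
On an escaping block $\omega_s\circ T_\psi=0$, so the first coordinate of $u_{\omega_s}\circ T_\psi-u_{\omega_s}$ is $\Gamma_\psi-\tau hs_j\zeta_j$. By Lemma \ref{lem:sep}, for each $s$ and with probability $1-o(1)$,
\begin{equation}\label{eq:track}
\Delta_\psi(f_s)^2\ge\frac{ca^2}{N}\sum_{j\text{ escaping under }\psi}\mathcal L_j(s_j,\psi)-Ca^2h^{\eta_0}\qquad\text{for all }\psi\in\Psi_\gamma .
\end{equation}

\emph{Discovery.} Take $\tau=R=1$ and draw $s$ uniformly from $\{0,1\}^N$, so that $H_0$ holds. By Lemma \ref{lem:info} with $r=1$, changing one $s_j$ changes $P_s$ by at most $Ca_0+o(1)$ in total variation. For small $a_0$, every estimator of $s$ therefore has an expected proportion of errors of at least $0.45-o(1)$. This is Assouad's argument.

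Suppose that certified discovery is possible with $\delta=c'a$. Given the output $\hat\psi$, let $\hat s_j$ minimise $\mathcal L_j(t,\hat\psi)$ over $t\in\{0,1\}$. On rejection, guess arbitrarily. We have $\mathcal L_j(0,\psi)+\mathcal L_j(1,\psi)\ge\frac12\int\zeta^2$, so an error at $j$ implies $\mathcal L_j(s_j,\hat\psi)\ge\frac14\int\zeta^2$.

With probability at least $1-2\beta-o(1)$, the procedure returns a $\hat\psi$ with $\Delta_{\hat\psi}(f_s)\le c'a$ and \eqref{eq:track} holds. For small $c'$ there are then at most $N/20$ errors on escaping blocks, and there are at most $N/20$ other blocks. The expected proportion of errors is thus at most $0.1+2\beta+o(1)\le0.3+o(1)$, a contradiction. Hence $\df\ge c'a=cn^{-2\alpha/(4\alpha+D')}$.

\emph{Testing.} Take $\tau=h^\eta$ with $0<\eta<\eta_0/2$. There is a $c_2>0$ such that, for every polynomial $P$ of degree less than $\gamma$, we have $|\zeta-P|\ge c_2$ on a subset of the unit cube of volume at least $c_2$. This is because these polynomials form a finite dimensional space, which is closed under convergence in measure and does not contain $\zeta$.

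On each block, $\Gamma_\psi/h$ is within $Cb^\gamma/h=C\Lambda\tau$ of such a polynomial. Fix $R>1$ with $c_2R\ge C\Lambda+1$. Then
\begin{equation}\label{eq:rough}
\mathcal L_j(R,\psi)\ge c_2\tau^2\qquad\text{for every }j\text{ and every }\psi\in\Psi_\gamma .
\end{equation}

Fix $r$ so large that $N\tau^r\to0$. Consider the divided difference on $r+1$ nodes, one at $R$ and the others in $[0,1]$. It is a signed measure that annihilates polynomials of degree less than $r$ and has positive mass at $R$. Normalising its negative and positive parts gives probability measures $\nu_0$ and $\nu_1$ with equal moments of order less than $r$, with $\nu_0([0,1])=1$ and $\nu_1(\{R\})>0$.

Draw the $s_j$ i.i.d.\ from $\nu_0$ or from $\nu_1$. Switch from one law to the other a coordinate at a time, and expand $Q_s$ in that coordinate. The terms of order less than $r$ cancel, and Lemma \ref{lem:info} bounds the remainder by $C_rR^r\tau^r$. So the two mixtures of the $P_s$ are within $C_rR^rN\tau^r+o(1)=o(1)$ in total variation.

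Under $\nu_0$ the hypothesis $H_0$ always holds. Under $\nu_1$, with probability $1-o(1)$, each of the finitely many balls of $U$ has $s_j=R$ on at least a proportion $\nu_1(\{R\})/2$ of its blocks. Then \eqref{eq:track} and \eqref{eq:rough} give
\[
\Delta(f_s)^2\ge c_\eta a^2h^{2\eta}-Ca^2h^{\eta_0}\ge\tfrac12c_\eta a^2h^{2\eta}.
\]
At any smaller separation, the two error probabilities of every test sum to at least $1-o(1)$. Hence $\dt\ge c_\eta h^{\alpha+\eta}$. Since $h=n^{-2/(4\alpha+D')}$ and $\eta$ can be taken arbitrarily small, this proves the claim.
\end{proof}

\end{document}
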